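# The Minimax Rate of Misspecified Kernel Regression, Kernel by Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In misspecified kernel regression the true function lies in an interpolation space $[\mathcal H]^s$, $0<s<1$, and is traditionally assumed to be bounded. Below the embedding index, the known upper and lower bounds for this class do not meet. Zhang, Li, Lu and Lin made them meet by dropping boundedness, which enlarges the class. We study the bounded class itself, for a given kernel and a given input distribution.

If the input distribution may vary in a neighborhood, we determine the minimax risk, up to logarithms, for every bounded kernel and every distribution. It is governed by the eigenvalues that survive the deletion of a small set of inputs. Up to logarithms, kernel ridge regression (KRR) with clipped output attains every polynomial rate that any method attains. No eigenvalue decay or embedding assumption is needed.

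For Sobolev kernels the same holds with an arbitrary fixed input distribution. For general kernels it does not: the Fischer–Steinwart lower bound can be the true rate, and every linear method can lose a power of $n$.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\rho$ on $\mathcal X\times\mathbb R$, with input marginal $\mu$ and conditional mean $f_\rho^*$. An estimator $\hat f$ is judged by $\|\hat f-f_\rho^*\|_{L^2(\mu)}^2$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$, KRR returns
$$
\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2 .
$$

The problem is misspecified when $f_\rho^*$ is only known to lie in $[\mathcal H]^s$ with $s<1$. The standard class is then a ball of $[\mathcal H]^s$ intersected with a ball of $L^\infty$. Let $\beta$ be the eigenvalue decay rate, let $\alpha_0$ be the embedding index, and put
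$$\Gamma(s)=\frac{s\beta}{s\beta+1}.$$
Fischer and Steinwart (2020) proved the upper bound $n^{-\Gamma(s)}$ for $s>\alpha_0-1/\beta$, and the lower bound $n^{-\Gamma(\max\{s,\alpha\})}$ for every $\alpha>\alpha_0$. The two differ by a power of $n$ when $s<\alpha_0$.

Zhang et al. (2023, 2024) showed that the upper bound survives without boundedness and is optimal on the whole ball of $[\mathcal H]^s$. This leaves the original question open, because the functions in their lower bound need not be uniformly bounded. Yet the examples that motivate them, MNIST and CIFAR-10, have both $s\ll1$ and bounded labels.

We therefore ask: for a given kernel and input distribution, what is the minimax rate for bounded targets, and does KRR attain it? The answer has three parts.

1. If the marginal ranges over the probability measures $\nu\le2\mu$, one formula gives the minimax risk of every pair $(\mathcal H,\mu)$ up to logarithms. Clipped KRR always has the optimal exponent, which can be larger than $\Gamma(s)$ (Theorems 3.1 and 3.2).
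2. For a Sobolev RKHS this remains true when the marginal is exactly $\mu$, whatever $\mu$ is (Theorem 3.5).
3. For a general RKHS and a fixed marginal, the gap is real. Both Fischer–Steinwart bounds are sharp for one and the same kernel (Theorem 3.6). In the range $s>\alpha_0-1/\beta$, Hölder continuity of the kernel rules this out (Theorem 3.7).

### 1.1 Related work

Optimal rates in the well-specified case are due to Caponnetto and De Vito (2007), and Blanchard and Mücke (2016) allow less regular spectra. Steinwart et al. (2009), who also clip the estimator, Pillaud-Vivien et al. (2018), and the papers above treat $s<1$ through embedding assumptions. The restriction $s>\alpha_0-1/\beta$ persists in recent work such as Wang (2026).

Two general descriptions of minimax risk are close to our question. Yang and Barron (1999) express it through metric entropy, which then has to be computed. Pathak et al. (2024) give a variational formula for an ellipsoid under a fixed design law, with no boundedness constraint. Neither decides whether KRR is optimal here.

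We borrow several ideas.

- The upper bounds use leave-one-out and leverage scores, in the manner of Forster and Warmuth (2002) and Mourtada et al. (2021).
- The main lower bound adapts to operators the repeated removal of outliers of Blum et al. (1998) and Dunagan and Vempala (2004).
- The Sobolev case uses the partitions of Birman and Solomyak (1967), and the Hölder case uses random signs as in Salem and Zygmund (1954).
- The counterexample exploits the weakness of linear estimators on $\ell^1$ bodies (Donoho and Johnstone, 1998). That boundedness can force sparse coefficients is familiar from Sidon sets, and was used in learning theory by Eskenazis and Ivanisvili (2022).

## 2 Preliminaries

### 2.1 Basic concepts

Throughout, $0<s\le1$, and $\mathcal H$ is the separable RKHS of a measurable kernel with $k(x,x)\le1$.

For a finite measure $\nu$, let $\lambda_1(\nu)\ge\lambda_2(\nu)\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L^2(\nu)$. Their sum is at most $\nu(\mathcal X)$. The orthonormal eigenfunctions $e_i$ with positive eigenvalue have versions in $\mathcal H$. These are orthogonal in $\mathcal H$, satisfy $\|e_i\|_{\mathcal H}^2=1/\lambda_i(\nu)$, and diagonalize the form $g\mapsto\int g^2d\nu$ (Steinwart and Scovel, 2012). In particular, the eigenvalues increase with $\nu$.

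We fix a probability measure $\mu$ with $\lambda_1(\mu)>0$. For a measurable set $G$, we write $\lambda_i(G)$ for the eigenvalues of the unnormalized restriction $\mu|_G$.

The space $[\mathcal H]^s_\nu$ consists of the functions $f=\sum_i a_ie_i$ with $\|f\|_{s,\nu}^2:=\sum_i\lambda_i(\nu)^{-s}a_i^2<\infty$. Hölder's inequality and minimization coordinate by coordinate give
$$
\|g\|_{s,\nu}\le\|g\|_{L^2(\nu)}^{1-s}\|g\|_{\mathcal H}^s\qquad(g\in\mathcal H), \tag{1}
$$
$$
\inf_{g\in\mathcal H}\Big\{\|g-f\|_{L^2(\nu)}^2+\lambda\|g\|_{\mathcal H}^2\Big\}=\sum_i\frac{\lambda a_i^2}{\lambda+\lambda_i(\nu)}\le\lambda^s\|f\|_{s,\nu}^2. \tag{2}
$$

Fix $R,B,\sigma>0$. Put $\operatorname{clip}(t)=\max\{-B,\min\{t,B\}\}$, and define the truncated loss
$$
\ell_\nu(f,g)=\int\min\{(f-g)^2,4B^2\}\,d\nu .
$$
If $|g|\le B$, then
$$
\|\operatorname{clip}f-g\|_{L^2(\nu)}^2\le\ell_\nu(f,g). \tag{3}
$$

### 2.2 Assumptions

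The first three assumptions concern a distribution $\rho$ with marginal $\nu$.

**Assumption 2.1 (Source condition).** $\|f_\rho^*\|_{s,\nu}\le R$.

**Assumption 2.2 (Noise).** The noise $\epsilon=y-f_\rho^*(x)$ satisfies $\mathbb E(|\epsilon|^m\mid x)\le\frac12m!\,\sigma^m$ for all $m\ge2$. This includes $N(0,\sigma^2)$.

**Assumption 2.3 (Boundedness).** $\|f_\rho^*\|_{L^\infty(\nu)}\le B$.

Let $\mathcal P(\nu)$ be the set of distributions with marginal $\nu$ that satisfy Assumptions 2.1 and 2.2. Let $\mathcal P_\infty(\nu)$ be the subset that also satisfies Assumption 2.3. The fixed-marginal and local minimax risks are
$$
\mathcal R_n=\inf_{\hat f}\sup_{\rho\in\mathcal P_\infty(\mu)}\mathbb E\|\hat f-f_\rho^*\|_{L^2(\mu)}^2,
\qquad
\mathcal R_n^{\rm loc}=\inf_{\hat f}\ \sup_{\nu\le2\mu}\ \sup_{\rho\in\mathcal P_\infty(\nu)}\mathbb E\|\hat f-f_\rho^*\|_{L^2(\nu)}^2 .
$$
Here $\nu$ ranges over probability measures. In both cases the estimator may depend on $k$ and $\mu$.

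The last assumption is used only in Sections 2.3 and 3.2.

**Assumption 2.4 (Decay rate and embedding index).** $\lambda_i(\mu)\asymp i^{-\beta}$ with $\beta>1$, and
$$
\alpha_0:=\inf\Big\{\alpha:\ \sum_i\lambda_i(\mu)^\alpha e_i^2\in L^\infty(\mu)\Big\}\in[1/\beta,1).
$$

### 2.3 Review of state-of-the-art results

**Proposition 2.5 (Fischer and Steinwart, 2020).** *Let Assumption 2.4 hold.*

*(i) If $s>\alpha_0-1/\beta$, then KRR with $\lambda\asymp n^{-\beta/(s\beta+1)}$ has error $O_{\mathbb P}(n^{-\Gamma(s)})$ on $\mathcal P_\infty(\mu)$.*

*(ii) $\mathcal R_n\gtrsim n^{-\Gamma(\max\{s,\alpha\})}$ for every $\alpha>\alpha_0$.*

**Proposition 2.6 (Zhang et al., 2023, 2024).** *Part (i) also holds on $\mathcal P(\mu)$, and on that class the rate cannot be improved.*

Our proofs use neither proposition.

## 3 Main Results

A set of inputs of measure $\lambda^s$ can contribute only $O(\lambda^s)$ to the error for a bounded target. This is the size of the approximation error (2), so eigenvalues that depend on such a set should not be counted. For $0<\lambda\le1$, define the *essential dimension*
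$$
D(\lambda)=\min_{G:\ \mu(G^c)\le\lambda^s}\#\{i:\lambda_i(G)>\lambda\},
$$
and put
$$
\delta_n=\inf_{0<\lambda\le1}\Big\{\lambda^s+\frac{D(\lambda)}n\Big\},\qquad
p_s=\limsup_{\lambda\to0}\frac{\log D(\lambda)}{\log(1/\lambda)} .
$$

The function $D$ is non-increasing, $D(\lambda)\le1/\lambda$, and $D(1)=0$. Since $\lambda_1(G)\ge\lambda_1(\mu)-\mu(G^c)$, we have $D(\lambda)\ge1$ for small $\lambda$. Hence $p_s\in[0,1]$, $0<\delta_n\le1$, and $\delta_n\ge1/n$ for large $n$.

**Theorem 3.1 (Minimax risk).** *There are constants $c,C>0$, depending only on $s,R,B,\sigma$, such that for every $k$, every $\mu$ and every $n\ge1$,*
$$
\frac{c\,\delta_n}{\log^3(2n/\delta_n)}\le\mathcal R_n^{\rm loc}\le C\delta_n .
$$
*The lower bound holds even if $\nu$ is restricted to the conditional laws $\mu(\cdot\mid G)$ with $\mu(G^c)\le\delta_n/2$.*

**Theorem 3.2 (Optimality of KRR).** *Let $k$ and $\mu$ be arbitrary.*

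*(i) For all $n\ge1$, $0<\lambda\le1$, $\nu\le2\mu$ and $\rho\in\mathcal P(\nu)$,*
$$
\mathbb E\,\ell_\nu(\hat f_\lambda,f_\rho^*)\le C\lambda^s+\frac Cn\min\Big\{\frac1\lambda,\ \sum_{j\ge0}2^{-j}D(2^{-j}\lambda)\Big\},
$$
*where $C$ depends only on $s,R,B,\sigma$.*

*(ii) If $\mathcal R_n^{\rm loc}=O(n^{-a})$ for some $a>0$, then for a deterministic choice $\lambda=\lambda(n)$,*
$$
\sup_{\nu\le2\mu}\ \sup_{\rho\in\mathcal P(\nu)}\mathbb E\,\ell_\nu(\hat f_\lambda,f_\rho^*)=O(n^{-a}\log^3n).
$$
*The supremum of all such $a$ is $s/(s+p_s)$.*

**Remark 3.3.** By (3), part (ii) has two readings. Clipped KRR has the optimal exponent for the $L^2$ loss on bounded targets. Unmodified KRR has the optimal exponent for the truncated loss on the whole ball of $[\mathcal H]^s$, unbounded functions included. The two exponents are equal.

**Remark 3.4.** These statements concern the given kernel, and not the worst kernel with a given decay rate. If $\lambda_i(\mu)\asymp i^{-\beta}$, then $p_s\le1/\beta$. Section 4 shows that the inequality can be strict.

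### 3.1 Optimality for Sobolev RKHS

For Sobolev spaces no neighborhood is needed.

**Theorem 3.5.** *Let $\mathcal H=H^r(\mathbb R^d)$ up to equivalence of norms, with $r>d/2$. There are $c,C>0$ such that, for every Borel probability measure $\mu$ on $\mathbb R^d$ and every $n\ge1$,*
$$
\frac{c\,\delta_n}{\log(2/\delta_n)}\le\mathcal R_n\le C\delta_n .
$$
*Theorem 3.2(ii) holds with $\mathcal R_n$ in place of $\mathcal R_n^{\rm loc}$.*

Zhang et al. (2023) require a density bounded above and below on a smooth bounded domain. Here $\mu$ may be singular, atomic or heavy-tailed.

### 3.2 General RKHS with a fixed marginal

Call an estimator *linear* if $\hat f(x)=\sum_t w_t(x;x_1,\dots,x_n)y_t$. This covers KRR, gradient descent and all spectral algorithms, with any kernel and any tuning that does not use the labels.

**Theorem 3.6 (The gap is real).** *Let $\beta>1$ and $\alpha_0\in[1/\beta,1)$, and let $\mu$ be uniform on $[0,1]$. There is a continuous kernel that satisfies Assumption 2.4, has $\mathcal H$ dense in $L^2(\mu)$, and has the following properties.*

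*(i) $\mathcal R_n\asymp n^{-\Gamma(\alpha_0)}$ for every $0<s\le\alpha_0$.*

*(ii) If $\alpha_0-1/\beta<s\le\alpha_0$, then*
$$
\inf_{\hat f\ \rm linear}\ \sup_{\rho\in\mathcal P_\infty(\mu)}\mathbb E\|\operatorname{clip}\hat f-f_\rho^*\|_{L^2(\mu)}^2\gtrsim n^{-\Gamma(s)} .
$$

Clipping only reduces the error, and the classes grow as $s$ decreases. So for this kernel KRR, clipped or not, loses a power of $n$ for every $s<\alpha_0$. In particular, the neighborhood in Theorems 3.1 and 3.2 cannot be removed.

The next theorem shows that three mild changes each restore the usual lower bound when $s>\alpha_0-1/\beta$.

**Theorem 3.7.** *Let Assumption 2.4 hold and let $\alpha>\alpha_0$. The minimax risk is $\gtrsim n^{-\Gamma(\max\{s,\,\alpha-1/\beta\})}$ on each of the following classes.*

*(i) $\mathcal P_\infty(\mu)$, if $k$ is Hölder continuous on a bounded set $\mathcal X\subset\mathbb R^d$.*

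*(ii) $\{\rho\in\mathcal P(\mu):\|f_\rho^*\|_{L^q(\mu)}\le B\}$, for any $2\le q<\infty$.*

*(iii) The union of $\mathcal P_\infty(\mu(\cdot\mid G))$ over all $G$ with $\mu(G^c)\le\exp(-n^c)$, for some $c>0$.*

*If $\alpha_0>1/\beta$, some Hölder kernel on $[0,1]$ with these indices has $\mathcal R_n\lesssim n^{-\Gamma(\alpha_0-1/\beta)}$ for all $s$. Thus the exponent in (i) cannot be improved.*

By (i), the rate in Proposition 2.5(i) is optimal on its whole range for every such Hölder kernel.

### 3.3 Sketch of proof

**The upper bound.** The leave-one-out error of KRR is comparable to its in-sample error, except at points of leverage above $1/2$. The truncated loss charges a constant for each such point. The risk is therefore controlled by the trace of the smoothing matrix. A sample point in a deleted set adds at most one to this trace.

**The lower bound.** We need many directions whose squares are spread evenly over the inputs, since a random signed sum of them is then small almost everywhere. The leading eigenfunctions need not be spread evenly. Deleting the set where they are large changes the eigenfunctions, so the deletion has to be repeated. We show that every unsuccessful round reduces a log-determinant by a definite fraction. After $O(\log^2(1/\lambda))$ rounds the process must succeed, and by the definition of $D(\lambda)$ enough directions remain.

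**The counterexample.** Each eigenfunction is a sine wave plus a piece supported on a very short interval. Boundedness on these intervals forces every block of coefficients to be the sum of a small vector and a vector with small $\ell^1$ norm. Thresholding exploits this, and linear estimators cannot.

## 4 An Example

**Proposition 4.1.** *Let $\mathcal H=H^r(\mathbb R^d)$, and let $\mu$ have density $\asymp(1+|x|)^{-\gamma}$ with $d<\gamma<2r$. Then $\beta=\gamma/d$, and*
$$
\mathcal R_n\asymp\mathcal R_n^{\rm loc}\asymp n^{-s/(s+p)},\qquad
p=\frac d{2r}+d\Big(1-\frac\gamma{2r}\Big)\min\Big\{\frac1\gamma,\frac s{\gamma-d}\Big\}.
$$
*Clipped KRR attains this rate.*

We have $p<1/\beta$ exactly when $s<1-1/\beta$. For instance, take the Matérn kernel of $H^2(\mathbb R)$, Cauchy inputs and $s=1/4$. The eigenvalues predict $n^{-1/3}$, while the minimax rate is $n^{-2/5}$.

## 5 Conclusion and Discussion

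For bounded targets, the local minimax rate is set by the essential dimension, and clipped KRR has the optimal exponent for every kernel. With a fixed marginal, another method can be faster. By Theorems 3.1 and 3.2, a gain in the exponent can always be undone by deleting a set of inputs of vanishing probability.

The results have three limits. We do not know the best power of the logarithm. Theorem 3.2(ii) compares polynomial rates, and does not say that KRR is nearly minimax at each $n$ when the spectrum is irregular. For unbounded targets, the optimality statement concerns the truncated loss and not the $L^2$ loss.

## A Proof of Theorem 3.1

The appendices rely on three propositions, which are proved in Appendix F.

### A.1 Proof of the upper bound

Fix $\lambda\in(0,1]$ and a set $G$ attaining $D(\lambda)$. Let $\Pi$ be the orthogonal projection in $\mathcal H$ onto the span of the eigenfunctions of $\mu|_G$ with eigenvalue above $\lambda$. Then
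$$\int_G(g-\Pi g)^2d\mu\le\lambda\|g\|_{\mathcal H}^2\qquad(g\in\mathcal H).$$

The kernel $k'(x,z)=1_G(x)1_G(z)\langle\Pi k(x,\cdot),\Pi k(z,\cdot)\rangle_{\mathcal H}$ has rank at most $D(\lambda)$. Its RKHS $\mathcal H'$ contains $g'=1_G\Pi g$, with $\|g'\|_{\mathcal H'}\le\|g\|_{\mathcal H}$. For $\nu\le2\mu$ and $\rho\in\mathcal P_\infty(\nu)$,
$$
\|g'-f_\rho^*\|_{L^2(\nu)}^2+\lambda\|g'\|_{\mathcal H'}^2\le2B^2\lambda^s+2\|g-f_\rho^*\|_{L^2(\nu)}^2+5\lambda\|g\|_{\mathcal H}^2 .
$$
By (2), the infimum over $g$ is at most $(2B^2+5R^2)\lambda^s$.

Apply Proposition F.1 to $k'$, for which $\operatorname{tr}S\le D(\lambda)$. By (3), the clipped estimator has risk at most $C(\lambda^s+D(\lambda)/n)$. Now take the infimum over $\lambda$.

### A.2 Proof of the lower bound

Choose $\lambda$ with $\lambda^s=\delta_n/4$. The definition of $\delta_n$ gives $D(\lambda)\ge n\lambda^s>0$. Take $G,m,M$ and $(g_i)$ from Proposition F.2, so that $m\ge n\lambda^s/2$. Put
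$$
\nu=\mu(\cdot\mid G),\qquad \Lambda=4\log\frac{256n}{\delta_n},\qquad v_i=\eta g_i,\qquad \eta^2=\frac{c_1\lambda^s}{M\Lambda m},
$$
where $c_1=\min\{\sigma^2/16,\ R^2/64,\ B^2\}$.

We check the hypotheses of Proposition F.3(b). Since $\mu(G)\ge1/2$,
$$
\|v_i\|_{L^2(\nu)}^2\le2\eta^2\le\frac{4c_1}n\le\frac{\sigma^2}{4n},\qquad \sum_iv_i^2\le\frac{B^2}\Lambda\ \text{ on }G .
$$
Also $\eta^2m/2\le V\le2\eta^2m$ and $W\le2\eta^2m/\lambda$. Hence $32V^{1-s}W^s\le64\eta^2m\lambda^{-s}\le R^2$.

Every estimator therefore has risk at least
$$\frac V8\ge\frac{c_1\delta_n}{64M\Lambda}$$
at some $\rho\in\mathcal P_\infty(\mu(\cdot\mid G'))$, where $\mu(G'^c)\le\lambda^s+e^{-\Lambda/4}\le\delta_n/2$. This marginal is at most $2\mu$. Finally, $M\Lambda\le C_s\log^3(2n/\delta_n)$. ∎

## B Proof of Theorem 3.2

**Part (i).** By Proposition F.1 and (2), it suffices to bound $\mathbb E\operatorname{tr}S$. We have
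$$\operatorname{tr}S=\operatorname{tr}\phi\Big(\sum_{t=1}^{n+1}k(x_t,\cdot)\otimes k(x_t,\cdot)\Big),\qquad\phi(u)=\frac u{u+n\lambda}.$$

Fix a set $G$, and let $A$ be the part of the sum with $x_t\in G$. By interlacing, removing one rank-one term lowers the trace by at most one.

Let $(\varphi_i)$ be an orthonormal basis of $\mathcal H$ that diagonalizes $g\mapsto\int_Gg^2d\mu$. Concavity of $\phi$ gives $\operatorname{tr}\phi(A)\le\sum_i\phi(\langle\varphi_i,A\varphi_i\rangle)$. Moreover $\mathbb E\langle\varphi_i,A\varphi_i\rangle\le4n\int_G\varphi_i^2d\mu$. By Jensen's inequality,
$$
\frac{\mathbb E\operatorname{tr}S}{n+1}\le2\mu(G^c)+\frac4n\sum_i\min\{1,\lambda_i(G)/\lambda\}. \tag{4}
$$

For $G=\mathcal X$, the sum is at most $1/\lambda$.

Next let $G_j$ attain $D(2^{-j}\lambda)$, and take $G=\bigcap_{j\ge0}G_j$. Then $\mu(G^c)\le\lambda^s/(1-2^{-s})$, and at most $D(2^{-j}\lambda)$ of the $\lambda_i(G)$ exceed $2^{-j}\lambda$. Since
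$$\min\{1,u/\lambda\}\le\sum_{j\ge0}2^{-j}1\{u>2^{-j}\lambda\},$$
the sum in (4) is at most $\sum_j2^{-j}D(2^{-j}\lambda)$. This proves (i).

**Part (ii).** Since $\delta_n\ge1/n$ for large $n$, Theorem 3.1 gives $\delta_n=O(n^{-a}\log^3n)$.

For small $\lambda$, put $N=\lceil C_1\lambda^{-s/a}\log^{3/a}(1/\lambda)\rceil$. If $C_1$ is large, then $\delta_N<\lambda^s$. So some $\lambda'<\lambda$ has $D(\lambda')\le N\lambda^s$. By monotonicity,
$$
D(\lambda)\lesssim\lambda^{-p}\log^{3/a}(1/\lambda),\qquad p=s/a-s. \tag{5}
$$

If $p<1$, the series in (i) has the order of the right side of (5), and the choice $\lambda^s=n^{-a}\log^3n$ gives the claim. If $p\ge1$, then $a\le s/(s+1)$, and we use the bound $1/\lambda$ with $\lambda=n^{-1/(s+1)}$.

Inequality (5) also shows $p_s\le p$, that is, $a\le s/(s+p_s)$. Conversely, for every $p'>p_s$ we have $D(\lambda)\lesssim\lambda^{-p'}$, and so $\mathcal R_n^{\rm loc}\lesssim\delta_n\lesssim n^{-s/(s+p')}$. ∎

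## C Proof of Theorem 3.5 and Proposition 4.1

Consider the half-open dyadic cubes $Q$ of side $h_Q\le1$. Call $Q$ *heavy* if $\mu(Q)h_Q^{2r-d}>c_0\lambda$, and *light* otherwise. The small constant $c_0$ depends only on $\mathcal H$. There are finitely many heavy cubes, and they have $O(\log(2/\lambda))$ different sides. For a family $\mathcal Q$ of cubes, put
$$\Sigma(\mathcal Q)=\sum_{Q\in\mathcal Q}\min\{\mu(Q),1/n\}.$$

**Lemma C.1.** *(a) For every $G$, the number of $\lambda_i(G)$ above $\lambda$ is at most $C$ times the number of heavy cubes that meet $G$.*

*(b) If $\mathcal Q$ consists of heavy cubes of one side $h$, then $\mathcal R_n\ge c\min\{\lambda^s,\Sigma(\mathcal Q)\}$.*

*Proof.* (a) The maximal light cubes partition $\mathbb R^d$. Each is a unit cube or a child of a heavy cube.

Let $\pi_Q$ be the $L^2(Q,dx)$ projection onto polynomials of degree less than $r$. Sobolev embedding, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling give
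$$
\sup_Q|g-\pi_Qg|^2\le Ch_Q^{2r-d}|g|_{H^r(Q)}^2 .
$$
On unit cubes, $\sup_Qg^2\le C\|g\|_{H^r(Q)}^2$. The squared local norms over disjoint cubes sum to at most $C\|g\|_{\mathcal H}^2$.

Impose $\pi_Qg=0$ on every light child of a heavy cube that meets $G$. Summing over the partition gives $\int_Gg^2d\mu\le C'c_0\lambda\|g\|_{\mathcal H}^2\le\lambda\|g\|_{\mathcal H}^2$. The min-max principle proves (a).

(b) At the cost of a factor $3^d$, assume that the tripled cubes $3Q$ are disjoint. Let $\varphi_Q$ be rescaled copies of one smooth function with $1_Q\le\varphi_Q\le1_{3Q}$. Then
$$
\Big\|\sum_Qa_Q\varphi_Q\Big\|_{\mathcal H}^2\le Ch^{d-2r}\sum_Qa_Q^2\le\frac{C'}\lambda\Big\|\sum_Qa_Q\varphi_Q\Big\|_{L^2(\mu)}^2. \tag{6}
$$
The first inequality holds by scaling for integer $r$, and by interpolation for all $r$. The second holds because the cubes are heavy.

Choose $v_Q=a_Q\varphi_Q$ with $\|v_Q\|_{L^2(\mu)}^2=\eta\min\{\mu(Q),1/n\}$. Here $\eta\le c_2$ is chosen so that these squared norms sum to $V=c_2\min\{\lambda^s,\Sigma(\mathcal Q)\}$.

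Since $a_Q^2\le c_2$, every signed sum $f$ of the $v_Q$ satisfies $f^2\le c_2$. By (1) and (6), $\|f\|_{s,\mu}^2\lesssim V\lambda^{-s}\le c_2$. For small $c_2$, Proposition F.3(a) gives the claim. ∎

**Proof of Theorem 3.5.** The upper bound follows from Theorem 3.1. For the lower bound, take $\lambda^s=\delta_n/2$, so that $D(\lambda)\ge n\lambda^s$. Let $\Sigma$ denote the sum over all heavy cubes.

Suppose that $\Sigma\le\lambda^s$. Delete the heavy cubes of mass below $1/n$. Their union has mass at most $\lambda^s$, and at most $n\Sigma$ heavy cubes meet what remains. Lemma C.1(a) gives $n\lambda^s\le D(\lambda)\le Cn\Sigma$.

So $\Sigma\gtrsim\lambda^s$ in every case. Some side $h$ contributes at least $c\lambda^s/\log(2/\lambda)$ to $\Sigma$, and Lemma C.1(b) gives the lower bound. The last assertion follows as in Appendix B. ∎

**Proof of Proposition 4.1.** Put $t=\min\{\lambda^{-1/\gamma},\lambda^{-s/(\gamma-d)}\}$, so that $\lambda^{-p}=\lambda^{-d/(2r)}t^{d-\gamma d/(2r)}$.

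A unit cube at distance $u$ from the origin contains $O\big((\lambda(1+u)^\gamma)^{-d/(2r)}\big)$ heavy cubes, and none if $u\ge C\lambda^{-1/\gamma}$. The region $|x|>C\lambda^{-s/(\gamma-d)}$ has mass at most $\lambda^s$. Delete it and sum over the remaining unit cubes. Lemma C.1(a) gives $D(\lambda)\lesssim\lambda^{-p}$. As $p<1$, Theorem 3.2(i) with $\lambda=n^{-1/(s+p)}$ gives the upper bound.

For a small constant $c$, the annulus $ct\le|x|\le2ct$ contains $\asymp\lambda^{-p}$ heavy cubes of one side $h\asymp(\lambda t^\gamma)^{1/(2r)}$. Their masses are comparable, and their total mass is of order $t^{d-\gamma}\ge\lambda^s$. Thus $\Sigma(\mathcal Q)\gtrsim\min\{\lambda^s,\lambda^{-p}/n\}=\lambda^s$, and Lemma C.1(b) gives the lower bound.

The same two counts with $t=\lambda^{-1/\gamma}$, together with (6), show that $\asymp\lambda^{-d/\gamma}$ eigenvalues of $\mu$ exceed $\lambda$. Hence $\beta=\gamma/d$. ∎

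## D Proof of Theorem 3.6

### D.1 Construction of the kernel

Put $b=\alpha_0\beta\in[1,\beta)$. For $j\ge0$, let $N_j=\{2^j,\dots,2^{j+1}-1\}$ and
$$
Z_j=\{z\in\mathbb R^{N_j}:|z|_2\le2^{jb/2},\ |z|_\infty\le A_j\},\qquad A_j=(j+1)^2\,2^{j(b-1)/2}.
$$
Choose a finite set $F_j\subset Z_j$, invariant under sign changes of the coordinates, whose convex hull contains $Z_j/2$. Choose an interval $I_j\subset(2^{-j-2},2^{-j-1})$ of length $2^{-j-3-jb}$.

Let $(\chi_i)_{i\in N_j}$ be a continuous path that vanishes outside $I_j$. On $I_j$ it moves linearly from $0$ to each point of $F_j$ and back, spending equal time on every leg. By sign invariance, the $\chi_i$ are orthogonal in $L^2$. Also $\sum_{i\in N_j}\|\chi_i\|_{L^2}^2\le2^{jb}|I_j|\le1/8$.

Define
$$
\psi_i(x)=2\big(1-\|\chi_i\|_{L^2}^2\big)^{1/2}\sin(2\pi ix)\,1_{[1/2,1]}(x),\qquad e_i=\psi_i+\chi_i .
$$
The $e_i$ are continuous and orthonormal. Since $Z_j$ contains a constant vector of length $2^{jb/2}$,
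$$
\tfrac14\,2^{jb}\le\sup_x\sum_{i\in N_j}e_i(x)^2\le4\cdot2^{jb}. \tag{7}
$$

We now complete the system. The $\psi_i$ and the continuous functions with compact support in $(0,1/2)$ span a dense subspace of $L^2$. Each of them is orthogonal to all but finitely many $e_i$, so its projection onto $\{e_i\}^\perp$ is continuous. Gram–Schmidt therefore gives a continuous orthonormal basis $(\tilde e_l)$ of $\{e_i\}^\perp$.

Put $\tau_l=\exp(-l-\|\tilde e_l\|_\infty^2)$ and
$$
k(x,z)=c_*\sum_ii^{-\beta}e_i(x)e_i(z)+c_*\sum_l\tau_l\,\tilde e_l(x)\tilde e_l(z),
$$
where $c_*\le1$ is chosen so that $k(x,x)\le1$. We have
$$
\sum_l\tau_l^u\|\tilde e_l\|_\infty^2<\infty\qquad\text{for all }u>0. \tag{8}
$$
By (7) and (8), both series converge uniformly and the embedding index is $b/\beta=\alpha_0$. At most $\log(1/\lambda)$ of the $\tau_l$ exceed $\lambda$, so the decay rate is $\beta$. The eigenfunctions form a basis of $L^2$, so $\mathcal H$ is dense.

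### D.2 Proof of part (i)

Take $m=2^J\asymp n^{1/(b+1)}$. Then $m^{-b}\asymp m/n\asymp n^{-\Gamma(\alpha_0)}$.

**The lower bound.** Let $v_i=(c/n)^{1/2}e_i$ for $i\in N_J$. By (7) and $s\beta\le b$, every signed sum $f$ satisfies $\|f\|_\infty^2+\|f\|_{s,\mu}^2\lesssim cm^{b+1}/n\lesssim c$. For small $c$, Proposition F.3(a) gives $\mathcal R_n\gtrsim m/n$.

**The structure of bounded targets.** Write $f=f_\rho^*=\sum_i\theta_ie_i+\sum_l\tilde\theta_l\tilde e_l$. By (8) and the source condition, the second series is uniformly bounded. So the first is bounded by a constant $B'$.

On $I_j$ the first series equals the continuous function $\sum_{i\in N_j}\theta_i\chi_i$. Hence
$$\sup_{z\in Z_j}\sum_{i\in N_j}\theta_iz_i\le2B'.$$
The support function of an intersection of two norm balls is the infimal convolution of their support functions. Thus $\theta=\xi+\zeta$, where
$$
\sum_{i\in N_j}\xi_i^2\lesssim2^{-jb},\qquad\sum_{i\in N_j}|\zeta_i|\lesssim A_j^{-1}. \tag{9}
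$$

Put $\bar\theta_i=\langle f,\psi_i\rangle=\theta_i-\langle f,\chi_i\rangle$. By Cauchy–Schwarz,
$$\sum_{i\in N_j}(\bar\theta_i-\theta_i)^2\le B^2|I_j|\le B^22^{-jb}.$$
So $\bar\theta=\xi'+\zeta$, where $\xi'$ also satisfies the first bound in (9).

**The estimator.** We treat three groups of coefficients separately.

- For $i,l<m$, use $n^{-1}\sum_ty_te_i(x_t)$ and $n^{-1}\sum_ty_t\tilde e_l(x_t)$. These are unbiased, with total variance at most $2m(B^2+\sigma^2)/n$.
- For $m\le i\le n^{1/(s\beta)}$, let $\hat\theta_i$ be $n^{-1}\sum_ty_t\psi_i(x_t)$, soft-thresholded at level $u=C\sqrt{(\log n)/n}$.
- Set all other coefficients to zero. By the source condition, this costs at most $R^2/n+R^2e^{-sm}$.

Finally, clip the resulting function.

Since $|\psi_i|\le2$ and $|f|\le B$, Bernstein's inequality applies to the middle group. For large $C$, with probability at least $1-1/n$, every average in that group lies within $u$ of its mean $\bar\theta_i$. The exceptional event costs at most $4B^2/n$. Outside it,
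$$
(\hat\theta_i-\bar\theta_i)^2\le\min\{\bar\theta_i^2,4u^2\}\le2\xi_i'^2+4u|\zeta_i| .
$$
By (9), the middle group contributes at most a constant times
$$
m^{-b}+u\sum_{j\ge J}A_j^{-1}\lesssim m^{-b}+\sqrt{\frac{\log n}n}\,\frac{m^{-(b-1)/2}}J\lesssim m^{-b},
$$
because $J\asymp\log n$. This proves (i).

### D.3 Proof of part (ii)

Now take $m=2^j\asymp n^{1/(s\beta+1)}$ and Gaussian noise. Consider the targets $f_i=\eta e_i$, $i\in N_j$, with $\eta^2=cm^{-s\beta}$. For small $c$ they satisfy the source condition. Since $s\beta>b-1$, for large $n$ we have $|f_i|\le\eta\max\{2,A_j\}\le B/2$.

Let $\hat\Sigma$ be the empirical Gram matrix of $(e_i)_{i\in N_j}$. It has mean $I$, and by (7) it is a sum of independent positive matrices of norm at most $4m^b/n$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\|\hat\Sigma\|>2)\le m\,(e/4)^{n/(4m^b)}\to0.$$

Fix a design with $\|\hat\Sigma\|\le2$ and a point $x$. Let $w$ be the weight vector of the estimator at $x$. Under $f_i$, the value $\hat f(x)$ has law $N(g_i,v^2)$, where $g_i=\sum_tw_tf_i(x_t)$ and $v=\sigma|w|_2$. For a constant $C_1\ge1$,
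$$
\frac1m\sum_ig_i^2\le\frac{2n\eta^2}m|w|_2^2\le C_1v^2 .
$$

Put $\phi(u)=\min\{u^2,B^2/4\}$. The squared clipped error is at least $\phi(\hat f(x)-f_i(x))$. With probability above $1/7$, the noise term has size at least $v$ and the same sign as the bias. Hence
$$
\mathbb E\big(\operatorname{clip}\hat f(x)-f_i(x)\big)^2\ge\tfrac17\max\{\phi(v),\,\phi(g_i-f_i(x))\}\ge\tfrac17\max\{\phi(v),\ \tfrac12f_i(x)^2-g_i^2\}.
$$

Let $F(x)=m^{-1}\sum_if_i(x)^2\le B^2/4$. If $v^2\ge F(x)/(4C_1)$, the first term in the maximum is at least $F(x)/(4C_1)$. Otherwise the second term has average at least $F(x)/4$ over $i$. In both cases the average error at $x$ is at least $F(x)/(28C_1)$. Since $\int F\,d\mu=\eta^2\asymp n^{-\Gamma(s)}$, part (ii) follows. ∎

## E Proof of Theorem 3.7

Put $t=\max\{s,\alpha-1/\beta\}$ and $m=\lceil n^{1/(t\beta+1)}\rceil$. Let $v_i=\eta e_i$ for $i\le m$, where $\eta^2=cm^{-t\beta-1}\le c/n$.

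In the notation of Proposition F.3, $V\asymp n^{-\Gamma(t)}$ and $\|f_\omega\|_{\mathcal H}^2=W\le V/\lambda_m(\mu)$. For small $c$, we have $32V^{1-s}W^s\le R^2$. By (1), every $f_\omega$ satisfies the source condition.

Fix $\alpha'\in(\alpha_0,\alpha)$. On a set $\mathcal X_0$ of full measure,
$$
\sum_iv_i^2\lesssim\eta^2\lambda_m(\mu)^{-\alpha'}\lesssim m^{-(\alpha-\alpha')\beta}\le n^{-\varepsilon} \tag{10}
$$
for some $\varepsilon>0$.

**Part (i).** The map $x\mapsto k(x,\cdot)$ is Hölder continuous, and $W\le n^{O(1)}$. So $\mathcal X_0$ has a net of $n^{O(1)}$ points such that, for every $\omega$, each value of $f_\omega$ is within $B/2$ of its value at a net point. By (10), Hoeffding's inequality and a union bound,
$$\mathbb P_\omega\big(\|f_\omega\|_{L^\infty(\mu)}>B\big)\le n^{O(1)}e^{-c'n^\varepsilon}\to0.$$
Apply Proposition F.3(a).

**Part (ii).** Khintchine's inequality and (10) give $\mathbb E_\omega\|f_\omega\|_{L^q}^q\to0$. Apply Markov's inequality and Proposition F.3(a).

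**Part (iii).** Apply Proposition F.3(b) with $\Lambda\asymp n^\varepsilon$.

**Sharpness.** Repeat the construction of Appendix D.1 without the $\tilde e_l$, and let $F_j$ consist of the signed coordinate vectors of length $2^{jb/2}$. Then (7) still holds, so the indices are unchanged. The Lipschitz constants of the $e_i$ grow polynomially in $i$. Hence
$$
\|k(x,\cdot)-k(z,\cdot)\|_{\mathcal H}^2\lesssim\sum_j\min\{2^{j(b-\beta)},\,2^{Cj}|x-z|^2\},
$$
and $k$ is Hölder continuous.

Boundedness on $I_j$ now forces $|\theta_i|\le B2^{-jb/2}$ for $i\in N_j$. Estimating the first $m$ coefficients by empirical averages gives risk $O(m/n+m^{1-b})$. For $m\asymp n^{1/b}$ this is $O(n^{-(b-1)/b})=O(n^{-\Gamma(\alpha_0-1/\beta)})$. ∎

## F Useful propositions

### F.1 A proposition for the upper bounds

**Proposition F.1.** *Let $\rho$ have marginal $\nu$, with $f_\rho^*\in L^2(\nu)$ and $\mathbb E(\epsilon^2\mid x)\le\sigma^2$. Let $\mathbb K$ be the kernel matrix of $n+1$ independent inputs, and put $S=\mathbb K(\mathbb K+n\lambda I)^{-1}$. Then*
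$$
\mathbb E\,\ell_\nu(\hat f_\lambda,f_\rho^*)\le4\inf_{g\in\mathcal H}\Big\{\|g-f_\rho^*\|_{L^2(\nu)}^2+\lambda\|g\|_{\mathcal H}^2\Big\}+(4\sigma^2+8B^2)\frac{\mathbb E\operatorname{tr}S}{n+1}.
$$

*Proof.* Draw $n+1$ samples, and let $\hat f^{(i)}$ be KRR fitted without the $i$th. The matrix $S$ maps labels to fitted values for the objective $\sum_{t=1}^{n+1}(y_t-g(x_t))^2+n\lambda\|g\|_{\mathcal H}^2$.

If $y_i$ is replaced by $\hat f^{(i)}(x_i)$, the minimizer of this objective is $\hat f^{(i)}$. Hence $(1-S_{ii})\hat f^{(i)}(x_i)=\sum_{t\ne i}S_{it}y_t$. With $\mathbf f=(f_\rho^*(x_t))_t$, this reads
$$
(1-S_{ii})\big(\hat f^{(i)}(x_i)-\mathbf f_i\big)=(S\mathbf f-\mathbf f)_i+\sum_{t\ne i}S_{it}\epsilon_t=:Z_i .
$$
Treating $S_{ii}\le1/2$ and $S_{ii}>1/2$ separately gives
$$
\min\{(\hat f^{(i)}(x_i)-\mathbf f_i)^2,4B^2\}\le4Z_i^2+8B^2S_{ii}.
$$
For each $i$, the left side has mean $\mathbb E\,\ell_\nu(\hat f_\lambda,f_\rho^*)$.

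Since $0\preceq S\preceq I$, conditionally on the inputs we have $\sum_i\mathbb EZ_i^2\le|S\mathbf f-\mathbf f|_2^2+\sigma^2\operatorname{tr}S$. The vector $S\mathbf f$ is the fit to the noiseless labels, so for every $g\in\mathcal H$,
$$|S\mathbf f-\mathbf f|_2^2\le\sum_t(g(x_t)-\mathbf f_t)^2+n\lambda\|g\|_{\mathcal H}^2.$$
Take expectations and divide by $n+1$. ∎

### F.2 Propositions for the lower bounds

The next proposition is the main step in Theorem 3.1.

**Proposition F.2.** *Let $0<\lambda<1$ and $D(\lambda)\ge1$. Put $J=1+\log(2/\lambda)$ and $M=\lceil2J^2\rceil$. There are a set $G$ with $\mu(G^c)\le\lambda^s$, a number $m\ge D(\lambda)/2$, and finitely many $g_i\in\mathcal H$, orthogonal in $L^2(\mu|_G)$, such that*
$$
\int_Gg_i^2d\mu\le1,\qquad \frac m2\le\sum_i\int_Gg_i^2d\mu\le m,\qquad \sum_i\|g_i\|_{\mathcal H}^2\le\frac{2m}\lambda,\qquad \sum_ig_i^2\le\frac{Mm}{\lambda^s}\ \text{ on }G .
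$$

*Proof.* Put $\tau=\lambda/2$. For a set $G$, let $u_i\in\mathcal H$ be the eigenfunctions of $\mu|_G$, normalized in $L^2(\mu|_G)$. Define
$$
c_i=\Big(1-\frac\tau{\lambda_i(G)}\Big)_+,\qquad m(G)=\sum_ic_i,\qquad K_G=\sum_ic_iu_i^2,\qquad \Phi(G)=\sum_i\log_+\frac{\lambda_i(G)}\tau .
$$
These sums are finite, and $\int_GK_G\,d\mu=m(G)$.

*Step 1: the effect of one deletion.* We claim that for every measurable $A\subset G$,
$$
\Phi(G\setminus A)\le\Phi(G)-\int_AK_G\,d\mu. \tag{11}
$$
Work in $L^2(\mu|_G)$. Let $T$ be the integral operator, let $P$ be multiplication by $1_{G\setminus A}$, and let $U=(T/\tau-I)_+$. The operator $U$ has finite rank.

The positive eigenvalues of $PTP$ are the $\lambda_i(G\setminus A)$, and $PTP/\tau\preceq I+PUP$. The min-max principle gives
$$
\Phi(G\setminus A)\le\log\det(I+PUP)=\log\det(I+U^{1/2}PU^{1/2}).
$$
By concavity of $\log\det$ on the range of $U$, the right side is at most
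$$
\log\det(I+U)-\operatorname{tr}\big[(I+U)^{-1}U^{1/2}(I-P)U^{1/2}\big]=\Phi(G)-\sum_ic_i\int_Au_i^2d\mu .
$$
This proves (11).

*Step 2: the size of $\Phi$.* For $x\ge1$ we have $\log x\le(1-1/x)(1+\log x)$. Since $\lambda_i(G)/\tau\le2/\lambda$, it follows that
$$\Phi(G)\le J\,m(G).$$
Also $\Phi(\mathcal X)\le\sum_i\lambda_i(\mu)/\tau\le2/\lambda$.

If $\mu(G^c)\le\lambda^s$, then at least $D(\lambda)$ eigenvalues exceed $2\tau$. In that case $m(G)\ge D(\lambda)/2$ and $\Phi(G)\ge\log2$.

*Step 3: repeated deletion.* Start from $G_0=\mathcal X$. For $0\le t<M$, put
$$
A_t=\{x\in G_t:K_{G_t}(x)>M\,m(G_t)\,\lambda^{-s}\},\qquad G_{t+1}=G_t\setminus A_t .
$$
Markov's inequality gives $\mu(A_t)\le\lambda^s/M$. So $\mu(G_t^c)\le\lambda^s$ for all $t\le M$.

Suppose that $\int_{A_t}K_{G_t}d\mu>m(G_t)/2$ for every $t<M$. By Steps 1 and 2, $\Phi(G_{t+1})\le(1-\frac1{2J})\Phi(G_t)$. Therefore
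$$
\log2\le\Phi(G_M)\le\frac2\lambda e^{-M/(2J)}\le\frac2\lambda e^{-J}=\frac1e,
$$
which is false. So some $t$ has $\int_{A_t}K_{G_t}d\mu\le m(G_t)/2$.

*Step 4: conclusion.* For this $t$, take $G=G_{t+1}$ and $m=m(G_t)$. Consider the functions $\sqrt{c_i}\,u_i$ belonging to $G_t$.

Their Gram matrix in $L^2(\mu|_G)$ is at most $I$, and its trace lies in $[m/2,m]$. Their squared $\mathcal H$-norms sum to at most $m/\tau$. Their squares sum to $K_{G_t}$, which is at most $Mm\lambda^{-s}$ on $G$.

Apply to this family an orthogonal matrix that diagonalizes the Gram matrix. This preserves all of these bounds and produces the $g_i$. ∎

The last proposition is a form of Assouad's lemma (see Tsybakov, 2009, Section 2.7) in which some vertices may be discarded.

**Proposition F.3.** *Let $\nu$ be a probability measure. Let $v_1,\dots,v_N\in\mathcal H$ be orthogonal in $L^2(\nu)$, with $\|v_i\|_{L^2(\nu)}^2\le\sigma^2/(4n)$. Put*
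$$
V=\sum_i\|v_i\|_{L^2(\nu)}^2,\qquad W=\sum_i\|v_i\|_{\mathcal H}^2,\qquad f_\omega=\sum_i\omega_iv_i,
$$
*where $\omega$ is uniform on $\{\pm1\}^N$. Let the noise be $N(0,\sigma^2)$, and fix an estimator.*

*(a) If $\mathbb P(\omega\in\Omega)\ge7/8$, then for some $\omega\in\Omega$ the risk under marginal $\nu$ and target $f_\omega$ is at least $V/8$.*

*(b) Suppose that $32V^{1-s}W^s\le R^2$, and that $\sum_iv_i^2\le B^2/\Lambda$ holds $\nu$-a.e. for some $\Lambda\ge4\log(256n)$. Then the risk is at least $V/8$ at some $\rho\in\mathcal P_\infty(\nu(\cdot\mid G))$ with $\nu(G^c)\le e^{-\Lambda/4}$.*

*Proof.* (a) Let $\hat\omega_i$ be the sign of $\langle\hat f,v_i\rangle_{L^2(\nu)}$, and put
$$\Delta_\omega=\sum_i\|v_i\|_{L^2(\nu)}^2\,1\{\hat\omega_i\ne\omega_i\}.$$
Then $\Delta_\omega\le V$, and Bessel's inequality gives $\Delta_\omega\le\|\hat f-f_\omega\|_{L^2(\nu)}^2$.

Flipping $\omega_i$ changes the law of the sample by $2n\|v_i\|_{L^2(\nu)}^2/\sigma^2\le1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, it changes the law by at most $1/2$ in total variation. So $\mathbb P(\hat\omega_i\ne\omega_i)\ge1/4$, and
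$$
\mathbb E\big[\Delta_\omega1\{\omega\in\Omega\}\big]\ge V\big(\tfrac14-\mathbb P(\omega\notin\Omega)\big). \tag{12}
$$
This proves (a).

(b) We may assume that $|\hat f|\le B$. Put $G_\omega=\{|f_\omega|\le B\}$ and
$$
\Omega=\{\omega:\ \nu(G_\omega^c)\le e^{-\Lambda/4},\ \|f_\omega\|_{\mathcal H}^2\le32W\}.
$$
Hoeffding's inequality gives $\mathbb P_\omega(|f_\omega(x)|>B)\le2e^{-\Lambda/2}$ for almost every $x$. Also $\mathbb E_\omega\|f_\omega\|_{\mathcal H}^2=W$. By Markov's inequality,
$$\mathbb P(\omega\notin\Omega)\le2e^{-\Lambda/4}+\tfrac1{32}\le\tfrac1{16}.$$

For $\omega\in\Omega$, let $\nu_\omega=\nu(\cdot\mid G_\omega)$. By (1), $\|f_\omega\|_{s,\nu_\omega}^2\le(2V)^{1-s}(32W)^s\le R^2$. So the pair $(\nu_\omega,f_\omega)$ defines a member of $\mathcal P_\infty(\nu_\omega)$.

Replacing $\nu$ by $\nu_\omega$ changes the law of the sample by at most $ne^{-\Lambda/4}\le1/256$ in total variation. This changes the left side of (12) by at most $V/256$.

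Since $|\hat f|\le B<|f_\omega|$ outside $G_\omega$,
$$
\Delta_\omega\le\|\hat f-f_\omega\|_{L^2(\nu_\omega)}^2+4\int_{G_\omega^c}f_\omega^2\,d\nu .
$$
We have $\mathbb E_\omega f_\omega(x)^4\le3(\sum_iv_i(x)^2)^2$. By Cauchy–Schwarz, the last term has mean at most $4\sqrt6\,e^{-\Lambda/4}V\le V/25$.

Hence some $\omega\in\Omega$ has risk under $(\nu_\omega,f_\omega)$ at least
$$
V\Big(\frac14-\frac1{16}-\frac1{256}-\frac1{25}\Big)\ge\frac V8 .\qquad∎
$$
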